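# Near-optimal discounted planning over a bounded horizon for swarms of any size in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a swarm that collects one-time, discounted rewards from waypoints in obstacle-free Euclidean space. Travel is deterministic, service is instantaneous, and the number of vehicle kinds is fixed. Time and distance are measured in units of $1/\ln(1/\gamma)$, where $\gamma$ is the discount factor. For every fixed horizon $T$ and accuracy $\varepsilon$, we compute a plan that earns at least $1-\varepsilon$ times the best reward obtainable by time $T$. In two and three dimensions, the running time is polynomial in both the number of agents and the number of waypoints. For the infinite-horizon problem, this gives an additive approximation scheme in all environments and a multiplicative one in environments of bounded diameter. We also show that, in three dimensions, no multiplicative scheme for unrestricted instances exists unless P = NP. The algorithm summarizes each region with logarithmically many bits, however many agents cross it.

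**Keywords** Multi-agent planning · Hierarchical planning · Discounted-reward routing · State abstraction · Approximation schemes

## 1 Introduction

The state space of a swarm serving spatially distributed objectives grows exponentially with the numbers of agents and waypoints. Ma, Ouimet and Cortés (2020) address this by dividing space into regions, giving each a small abstract state, and planning in sub-environments. Their guarantees compare the result with the best plan inside that abstraction. The factors are $1-e^{-\lambda}$ for one agent, with a submodularity ratio $\lambda$ that they leave unquantified, and $1-e^{-1}$ for agents with a common start.

The question behind that work is whether small regional summaries can retain nearly all the value of the true joint optimum. We show that they can in two and three dimensions, for deterministic travel over a bounded horizon.

### 1.1 Literature review

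Earlier guarantees fall into three groups. The first concerns one agent with discounted rewards in a general metric. Blum et al. (2007) gave a constant-factor approximation, which Farbstein and Levin (2018) improved. Zahavy et al. (2019) bounded the performance of local policies.

The second group gives Euclidean approximation schemes for few vehicles, building on Arora (1998). It includes orienteering (Chen and Har-Peled 2008; Gottlieb et al. 2020), minimum latency (Skachkov and Dorn 2026), and min-max tours for a constant number of vehicles (Monroe and Mount 2021).

The third group allows arbitrarily many vehicles but requires every point to be served. For capacitated routing in the plane, Das and Mathieu (2015) gave a quasi-polynomial scheme, and Sitters (2025) reduced the time to $n^{O(\log\log n)}$. Sitters' work is the closest to ours. It reduces routing to families of paths with common endpoints in which only total length matters, and our Section 4.1 uses the same idea. We know of no published polynomial-time scheme for discounted rewards with an unbounded number of agents, even in the plane.

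We also borrow the following tools:

- shifting (Hochbaum and Maass 1985);
- random dissections and patching (Arora 1998);
- multiscale bounds on transport cost (Indyk and Thaper 2003);
- the chaining argument behind the inequality of Carl (1981);
- the square-root bound on the variation of a bounded martingale (Mertens and Zamir 1977).

### 1.2 Statement of contributions

Our main result, Theorem 3.1, is an approximation scheme for a fixed normalized horizon. It allows any number of agents, arbitrary starting points and arbitrary rewards, and it runs in polynomial time for $d\le3$. Theorem 3.3 shows that the horizon restriction cannot be dropped for $d=3$ unless P = NP.

The proof overcomes two obstacles. First, cutting a plan along region boundaries causes an error at each of $L=O(\log N)$ scales, where $N$ is the instance size. Recording crossings at resolution $1/L$ would take about $L^2$ numbers per face in three dimensions. We instead record the flow of agents *per unit of reward*. This ratio is essentially a bounded martingale across scales, so its total variation is $O(\sqrt L)$. Resolution $1/\sqrt L$ and $O(L)$ bits then suffice.

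Second, the reward that the optimum ignores may dwarf the reward it collects, so we do not know which waypoints should define the ratio. We explore greedily, and show that each class of walks either earns a fixed share of its reward on explored waypoints or can be replaced by greedy walks. A constant number of nested rounds then gives a multiplicative guarantee.

### 1.3 Organization

Section 2 collects known tools, and Section 3 states the problem and results. Section 4 builds the abstractions, Section 5 gives the dynamic program, and Section 6 proves the performance bounds. Section 7 proves the hardness result, and Section 8 concludes.

### 1.4 Notation

The dimension $d\ge2$ is fixed, and $|\cdot|$ is the Euclidean norm. For a function $v$ on waypoints, $v(S)=\sum_{p\in S}v(p)$. Constants in $O_d(\cdot)$ depend only on $d$. Those in $\lesssim$ may also depend on the parameters $q,\delta,\kappa$ introduced below. We count arithmetic operations on reals and write
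$$\mathcal T(N)=\exp\big(O(\log N+(\log N)^{(d-1)/2})\big),$$
with a constant depending on all fixed parameters. This is polynomial for $d\le3$.

## 2 Preliminaries on Euclidean routing

**Fact 2.1** *Fix $\delta>0$. Given $n$ points with nonnegative rewards, endpoints $a,b$, and $\ell\ge|a-b|$, one can find in polynomial time an $a$–$b$ walk of length at most $(1+\delta)\ell$ that earns at least $1-\delta$ times the reward of any $a$–$b$ walk of length at most $\ell$.*

Theorem 3.1 of Gottlieb et al. (2020) gives a polynomial-time $(1+\delta)$-approximation to the shortest $a$–$b$ path through $k$ of the points. To deduce Fact 2.1, discard unreachable points and round rewards down to multiples of $\delta r_{\max}/n$. Replace each point by the corresponding number of negligibly close copies, and try all $k$.

**Fact 2.2** (Few 1955) *Any $k$ points in a cube of side $s$ have a spanning tree of length $O_d(sk^{1-1/d})$.*

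**Fact 2.3** (Transport duality) *Let $\nu$ be a finitely supported integer function on $\mathbb R^d$ with $\sum_y\nu(y)f(y)\le W$ for all 1-Lipschitz $f$. Then min-cost flow finds directed segments between points of its support, of total length at most $W$, whose out-degree minus in-degree is $\nu$.*

**Dissections.** Given $L$, choose a shift $\tau$ uniformly from $\{0,\dots,2^L-1\}^d$. For $0\le i\le L$, the *nodes* of level $i$ are the points $z\in\tau+2^i\mathbb Z^d$, each labelled with its level $i(z)$. The *cubes* of level $i$ are the sets $z+[0,2^i)^d$, and the *hyperplanes* of level $i$ are those containing their facets.

Let $\mathcal F_i$ be generated by $\tau\bmod2^i$. Given $\mathcal F_i$, a level-$i$ hyperplane also has level $k\ge i$ with probability $2^{i-k}$. Two points at distance at most $x$, where $x\ge1$, lie in different level-$i$ cubes with probability $O_d(x/2^i)$.

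The *hat function* of a level-$i$ node is $\varphi_z(x)=\prod_{k=1}^d\max(0,1-|x_k-z_k|/2^i)$. The hats of one level sum to 1, and each hat of level $i+1$ is a linear combination of hats of level $i$. On a level-$i$ cube, $\varphi_z$ is a polynomial with first derivatives $O(2^{-i})$ and second derivatives $O(4^{-i})$. We write $\nabla\varphi_z$ for the gradient of this polynomial.

## 3 Problem statement

There are $m$ agents with given starting points and a set $P$ of $n$ waypoints in $\mathbb R^d$.

**Assumption 3.1** Agents move deterministically at unit speed, there are no obstacles, and service is instantaneous. Each agent has one of $K$ kinds, and kind $k$ values waypoint $p$ at $r_k(p)\ge0$.

We rescale time and distance so that the discount is $e^{-t}$. For example, the $100\times100$ field with $\gamma=0.99$ in Ma et al. (2020) has diameter about 1.4 in these units.

A *plan* gives each agent a walk. A visit to $p$ at time $t$ by kind $k$ is worth $r_k(p)e^{-t}$, and each waypoint pays once, at its best visit. Let $\mathrm{OPT}$ be the optimal total. Let $\mathrm{OPT}_T$ be the optimum when only visits up to time $T$ count. Our plans are not required to stop at $T$.

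**Theorem 3.1** *Fix $d,K,T$ and $\varepsilon>0$. Under Assumption 3.1, a deterministic algorithm finds a plan of value at least $(1-\varepsilon)\mathrm{OPT}_T$ in time $\mathcal T(m+n)$. This time is polynomial for $d\le3$.*

**Corollary 3.2** *Fix $d,K$ and $\varepsilon>0$. Under Assumption 3.1, time $\mathcal T(m+n)$ suffices to obtain*

1. *value at least $\mathrm{OPT}-\varepsilon\sum_p\max_kr_k(p)$, on every instance;*
2. *value at least $(1-\varepsilon)\mathrm{OPT}$, if the starting points and waypoints have diameter at most a fixed $D$.*

*Proof* Visits after time $T$ earn at most $e^{-T}\sum_p\max_kr_k(p)$, which gives the first claim. For the second, take an optimal plan inside the convex hull and let $T\ge D$. Each agent could go straight to its time-$T$ position and continue from there. Hence the visits after $T$ earn at most $e^{D-T}\mathrm{OPT}$. In both cases, apply Theorem 3.1 with a large constant $T$. □

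**Theorem 3.3** *Let $d=3$ and $K=1$, with rewards given in binary. There is $\varepsilon_0>0$ such that, unless P = NP, no polynomial-time algorithm achieves $(1-\varepsilon_0)\mathrm{OPT}$ on all instances.*

## 4 Abstractions

### 4.1 Agent abstraction

A *fleet instance* consists of waypoints $P$ and $q$ *classes*. Class $c$ has terminals $a_c,b_c$, a positive length $\ell_c\ge|a_c-b_c|$, a multiplicity $m_c\ge1$, and rewards $r_c:P\to\mathbb R_{\ge0}$. Put $B_c=m_c\ell_c$. The *size* $N\ge2$ bounds $|P|$, every $m_c$, and $(\mathrm{diam}+\max_c\ell_c)/\min_c\ell_c$, where diam is the diameter of the waypoints and terminals.

A *routing* has $m_c$ walks from $a_c$ to $b_c$ for each class. Each waypoint pays the largest $r_c(p)$ among the classes that visit it. A routing is

- *strict* if every class-$c$ walk has length at most $\ell_c$;
- *$\beta$-relaxed* if the class-$c$ walks have total length at most $(1+\beta)B_c$, for each $c$.

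Let $\mathrm{opt}$ be the best strict value. An *$(\alpha,\beta)$-solver* returns a $\beta$-relaxed routing of value at least $\alpha\,\mathrm{opt}$, in time $\mathcal T(N)$ for every fixed $q$.

**Theorem 4.1** *For every $\varepsilon\in(0,1)$ there is a deterministic $(1-\varepsilon,\varepsilon)$-solver.*

We prove this in Section 6.4. First we derive the main result from it.

*Proof of Theorem 3.1* Let $\delta$ be a small constant, and credit each waypoint of an optimal plan to one agent.

*Localization.* Partition space into cells of side $2T\lceil d/\delta\rceil$, shifted diagonally by a multiple of $2T$. The ball of radius $T$ around an agent's start is cut for at most a $\delta$ fraction of these shifts. So for some shift, solving each cell separately loses at most $\delta\,\mathrm{OPT}_T$. We try all shifts and now consider one cell.

*Classes.* Put $\ell=\delta^2$ and $\ell'=(1+\delta)\ell$. Round positions to a grid of spacing $\delta\ell/\sqrt d$. An agent's *itinerary* is its kind together with its rounded positions at times $0,\ell,\dots,\lceil T/\ell\rceil\ell$. There are constantly many itineraries, so we enumerate how many agents follow each, consistently with their kinds and starts.

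Create a class for each kind $k$, step $j$, and pair of consecutive positions $z,z'$ in use. It has terminals $z,z'$, length $\ell'$, and multiplicity equal to the number of agents using it. Its reward is $r_k(p)e^{-j\ell}$ if $|p-z|\le\ell'$, and zero otherwise. For the correct counts, $\mathrm{opt}$ is at least the cell's optimum with horizon $T$. Apply a $(1-\delta,\delta)$-solver, and shortcut its walks so that they stay within distance $\ell'$ of $z$.

*Balancing.* Insert a round trip to $z$ after every $\ell'/\delta$ units of each walk. This splits off at most $\delta(1+\delta)m_c\le m_c$ loops at $z$. Prepend the loops to distinct remaining walks. Every walk now has length $O(\ell'/\delta)=O(\delta)$, and the average length in each class is $(1+O(\delta))\ell$.

Independently in each class, assign the walks to the agents using that class by a random bijection. A waypoint served in step $j$ is then reached at expected time at most $j\ell+O(\delta(T+1))$. By Jensen's inequality, its expected payment is at least $e^{-O(\delta(T+1))}$ times its class reward. For each agent, these expectations factor over the steps and are computable. The method of conditional expectations therefore removes the randomness. □

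### 4.2 Action abstraction

From here through Section 6.3, fix a fleet instance, a probability vector $\rho$ on $P$, a constant $\delta\in(0,1/2]$, and an $(\alpha,\beta)$-solver with $\beta\le1$.

Let $\kappa$ be a power of $1/2$, sufficiently small in terms of $d,q,\delta$, and put $H=\kappa^{-2}$. Rescale so that $\min_c\ell_c=\kappa^{-3}N$, and round the terminals to $\mathbb Z^d$. Rounding, and undoing it at the end, changes each walk by $O_d(1)$. We absorb this in errors $O_d(\kappa)B_c$.

Put $\Delta=H+\mathrm{diam}$ and choose $L$ with $100d\Delta\le2^L<200d\Delta$, so $L=O(\log N)$. With probability at least $9/10$, one level-$L$ cube, the *root*, contains the ball of radius $2\Delta$ around $a_1$. The algorithm uses only such shifts and only cubes inside the root.

A *leg* is a tuple $e=(c,y,y',\lambda)$ with $|y-y'|\le\lambda$. It stands for a piece of a class-$c$ walk from $y$ to $y'$ with nominal length $\lambda$. It *fits* a cube $R$ of side $s$ if

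- $y\in R$ and $\kappa s/2\le\lambda\le s$;
- $\lambda$ and all coordinates of $y,y'$ are multiples of $\max(1,\kappa^2s/4)$.

The number of legs fitting a cube is $\lesssim1$.

A *layout* partitions the root into cubes, called *leaves*, and gives each leaf a multiset of legs that fit it. Let $\Lambda_c$ be the total nominal length of its class-$c$ legs.

Each leaf $R$ defines a sub-environment, namely the fleet instance on $P\cap R$ whose classes are its distinct legs, with the rewards $r_c$. If $R$ has side greater than $H$, we route this instance with the given solver. Otherwise we traverse the legs straight and, if any leg is present, serve each waypoint of $R$ by a round trip from a leg whose class pays most for it. The *value* of the layout is the sum of these local values.

### 4.3 State abstraction

The following objects are defined separately for each class $c$.

Let $\sigma_e$ be the largest power of two not exceeding $\max(1,\kappa\lambda)$. Leg $e$ is *visible* at level $i$ if $2^i\ge\sigma_e$. For a cube $Q$ and a node $z$, both of level $i$, define the *moment*
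$$M(Q,z)=\sum_{e}\big(\varphi_z(y'_e)-\varphi_z(y_e)\big),$$
summed over the visible class-$c$ legs that start in $Q$. It vanishes unless $\operatorname{dist}(z,Q)\le\Gamma2^i$, where $\Gamma=2/\kappa+\sqrt d$. When this inequality holds, we call $(Q,z)$ a *pair*. The *defect* at $z$ is
$$D(z)=\sum_QM(Q,z)-\bar M(z),\qquad\text{where }\bar M(z)=m_c\big(\varphi_z(b_c)-\varphi_z(a_c)\big).$$

**Lemma 4.2** *One can add directed segments between leg endpoints and terminals, of total length $O_d\big(\kappa\Lambda_c+\sum_z2^{i(z)}|D(z)|\big)$, so that the class-$c$ legs and these segments form a flow of value $m_c$ from $a_c$ to $b_c$.*

*Proof* Let $f$ be 1-Lipschitz with $f(a_c)=0$, and let $I_if=\sum_{i(z)=i}f(z)\varphi_z$. Then $|f-I_if|\le\sqrt d\,2^i$, and $I_0f=f$ on $\mathbb Z^d$. For $i<L$ we have $I_if-I_{i+1}f=\sum_{i(z)=i}f_z\varphi_z$ with $|f_z|=O_d(2^i)$. At level $L$ put $f_z=f(z)$, which is $O_d(2^L)$ wherever $D(z)\ne0$.

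At the endpoints of each leg $e$, replace $f$ by $I_{\log_2\sigma_e}f$. This costs $O_d(\kappa\lambda_e)$, and nothing if $\sigma_e=1$. Telescoping over levels gives
$$\sum_e\big(f(y'_e)-f(y_e)\big)-m_c\big(f(b_c)-f(a_c)\big)=\sum_zf_zD(z)+O_d(\kappa\Lambda_c).$$
Fact 2.3 completes the proof. □

A defect may involve cubes that lie far apart in the hierarchy. We let a common ancestor predict their moments.

The *owner* of a node $z$, and of its pairs, is the smallest cube containing all cubes paired with $z$. Suppose that a level-$k$ cube $C$ owns a pair $(Q,z)$ of level $i<k$. Two cubes paired with $z$ lie in different children of $C$, so
$$\text{every point of }Q\text{ is within }4\Gamma2^i\text{ of one mid-hyperplane of }C.\tag{4.1}$$
Let $M_C$ be the restriction of $M$ to the pairs owned by $C$. For functions on these pairs, use the norm $\|F\|=\sum2^{i(z)}|F(Q,z)|$.

Call the waypoints and terminals *anchors*. Define a measure $\mu$ by giving waypoint $p$ mass $2qB_c\rho(p)/\delta$ and each terminal, of any class, mass $3B_c$. Its total mass is $\lesssim B_c$.

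For $t\ge0$ and $j=k-t$, let $V_C^t$ consist of the functions that are arbitrary on pairs of level greater than $j$ and satisfy
$$F(Q,z)=\int_QG\cdot\nabla\varphi_z\,d\mu\quad\text{on pairs of level at most }j,$$
for some vector field $G$ that is constant on level-$j$ cubes. If $j<0$, this is the whole space. These spaces increase with $t$, and (4.1) gives $\dim V_C^t\lesssim2^{(d-1)t}$.

Let $w$ be the least integer with $2^w\ge A\sqrt L$. The constant $A$ is chosen in Section 6.2.

**Lemma 4.3** *In time $\mathcal T(N)$ one can list a set $\mathcal D_C$ such that every layout with $\Lambda_c\le2B_c$ satisfies*
$$\operatorname{dist}(M_C,\mathcal D_C)\le6\Big(2^{-dL}+\sum_{t=0}^w4^{t-w}\operatorname{dist}(M_C,V_C^t)\Big).$$

*Proof* Each $V_C^t$ is a sum of subspaces of dimension at most $d$ with disjoint supports. Choose an Auerbach basis in each. This takes polynomial time, since each unit ball has polynomially many vertices. The norm is then within a factor $d$ of the $\ell_1$ norm of the coefficients. By rounding coefficients, we can list an $\eta$-net of the ball of radius $R$ in $V_C^t$ with $O_d(1+R/\eta)^{\dim V_C^t}$ elements.

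Let $\xi$ be the least power of two that is at least the bracket in the statement. Let $F_t\in V_C^t$ be nearest to $M_C$. Then
$$\|F_0\|\le2\|M_C\|=O_d(LB_c),\qquad\|F_t-F_{t-1}\|\le5\cdot4^{w-t}\xi,\qquad\|M_C-F_w\|\le\xi.$$
Approximate $F_0$ within $2^{-w}\xi$ and each $F_t-F_{t-1}$ within $2^{t-w}\xi$. The sum of the approximations is within $3\xi$ of $M_C$.

Let $\mathcal D_C$ contain all such sums, for all $O(\log N)$ possible values of $\xi$. The logarithm of their number is
$$O\Big(\log N+\sum_{t\le w}2^{(d-1)t}(w-t+1)\Big)=O\big(\log N+L^{(d-1)/2}\big).\qquad\square$$

Choose a *forecast* $F_C\in\mathcal D_C$ for every cube, and write $F$ for their union. Define the *penalty*
$$\mathrm{pen}_c=\sum_C\|M_C-F_C\|+\sum_z2^{i(z)}\Big|\sum_QF(Q,z)-\bar M(z)\Big|.$$
By the triangle inequality,
$$\sum_z2^{i(z)}|D(z)|\le\mathrm{pen}_c\le\sum_z2^{i(z)}|D(z)|+2\sum_C\|M_C-F_C\|.\tag{4.2}$$

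## 5 Dynamic programming over sub-environments

A balanced flow may contain detached cycles, so we also track connectivity. A *link* joins two legs of one class. Its cost is the least distance from an endpoint of one to an endpoint of the other. A *port* of a cube $Q$ is a leg that starts in $Q$ and is linked to a leg starting outside $Q$. In addition, one distinguished leg starting at $a_c$ is a port of every cube containing $a_c$.

A layout with forecasts and links is *admissible* if, for each class,

1. $\Lambda_c\le(1+C_0\kappa)B_c$ and $\mathrm{pen}_c\le6\kappa B_c$;
2. a distinguished leg exists, and the links connect all legs at total cost at most $\kappa B_c$;
3. every leaf and every ancestor of a leaf has at most $3^d\pi_0$ ports.

The constants $C_0=O_d(1)$ and $\pi_0\lesssim1$ are fixed in Section 6.

> **Algorithm 1: Assemble$(\rho,\delta)$**
> 1. For every shift that has a root, optimize over admissible layouts by Lemma 5.1.
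> 2. Keep the layout of largest value.
> 3. Convert it to a routing by Lemma 5.2.

**Lemma 5.1** *For a given shift, in time $\mathcal T(N)$ one can find a layout whose value is at least that of every admissible layout, if one exists. It is itself admissible up to an additive 1 in each cost bound.*

*Proof* Round each cost term up to a multiple of a small inverse polynomial in $N$, so that the total error is at most 1. For each class, the state of a cube $Q$ records

- the nominal length, penalty and link cost accumulated inside $Q$;
- the moments $M(Q,\cdot)$;
- the forecasts of all cubes $C\supseteq Q$ that own a pair $(Q',z)$ with $Q'\subseteq Q$;
- the ports of $Q$, partitioned by connectivity inside $Q$.

The table stores the largest value for each state.

There are $\lesssim1$ moments, and each is a multiple of $2^{-dL}$ of polynomial size. There are also $\lesssim1$ forecasts. Indeed, by (4.1), each proper ancestor in the list has a mid-hyperplane among the $\lesssim1$ hyperplanes of $Q$'s level near $Q$, and a mid-hyperplane determines the level of its cube. Each port has polynomially many descriptions. So there are $\mathcal T(N)$ states.

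If $Q$ is a leaf, enumerate its legs, their multiplicities and the links among distinct legs, and compute its local value. These choices determine all moments inside $Q$. The forecasts of proper subcubes affect only their own penalty terms and are optimized separately.

Otherwise, combine states of the children whose forecasts agree with those of $Q$. All their legs are visible at the children's level, so the moments of $Q$ are linear functions of theirs. Enumerate the links among their ports.

In both cases, the first sum in the penalty is charged pair by pair at the cube of the pair, and the second at the owner of the node. Choose the ports of $Q$ among the available legs or child ports, and require every component inside $Q$ to contain one. At the root, require a single port, starting at $a_c$. Induction shows that the table represents every admissible layout and that every accepted layout is connected.

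The solver is called polynomially many times, on instances of size $N^{O(1)}$ with $\lesssim1$ classes. □

**Lemma 5.2** *The layout from Lemma 5.1 yields a $(\beta+O_d(\kappa))$-relaxed routing of at least the same value.*

*Proof* For each class, take the local walks, the segments of Lemma 4.2, and each link in both directions. These form a connected flow of value $m_c$. Add $m_c$ dummy edges from $b_c$ to $a_c$, take an Euler tour, and delete the dummy edges. This leaves $m_c$ walks from $a_c$ to $b_c$.

The round trips in small leaves cost $O_d(HN)=O_d(\kappa)B_c$. By (4.2), the total length is therefore at most $(1+\beta)\Lambda_c+O_d(\kappa)B_c$. Local values add because the leaves are disjoint. □

## 6 Performance analysis

**Proposition 6.1** *Algorithm 1 returns a $(\beta+\delta)$-relaxed routing in time $\mathcal T(N)$. For every strict routing, paying $v(p)$ at waypoint $p$, there is a set $U\subseteq P$ with $\rho(U)\le\delta$ such that the returned value is at least*
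$$(\alpha-\delta)\,v(P)+(1-\alpha)\,v(P\setminus U).$$

Thus the loss of the solver is incurred only on a set that is small under $\rho$. We prove this by turning the strict routing into an admissible layout.

### 6.1 Construction of a layout

Shortcut the walks so that they stay in the convex hull of the anchors. For each class, traverse its walks in turn, continuously pouring their length into the nearest anchor that is not yet full. Anchor $p$ has capacity $\mu(p)$.

At most $2B_c$ is poured, so terminals never fill, and the full waypoints have $\rho$-mass at most $\delta/q$. Let $U$ be the set of waypoints that are full for some class, so $\rho(U)\le\delta$. Define the 1-Lipschitz function
$$h(x)=H+\operatorname{dist}(x,\text{anchors outside }U).$$
Length at $x$ is poured within distance $h(x)$ of $x$.

**Legs.** Cut each walk at points $x_0=a_c,x_1,\dots$ so that the piece starting at $x_j$ has length $\kappa h(x_j)$. The last piece may be shorter. Let $u_j$ be the largest power of two not exceeding $\kappa^2h(x_j)$. Round $x_j$ to a nearest point $y_j\in u_j\mathbb Z^d$. Terminals do not move.

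The piece becomes the leg $e=(c,y_j,y_{j+1},\lambda)$. Here $h_e=h(x_j)$, and $\lambda$ is the least multiple of $u_j$ that is at least $\kappa h_e+|x_j-y_j|+|x_{j+1}-y_{j+1}|$. Thus $\lambda=(1+O_d(\kappa))\kappa h_e$. A last piece has $h_e\le2H$, so its nominal length is $O(1/\kappa)$. Hence $\Lambda_c\le(1+C_0\kappa)B_c$ for some $C_0=O_d(1)$. *The legs do not depend on the shift.*

If all legs were visible, the defects would vanish by telescoping. Each invisible leg changes the sum of $|D(z)|$ over one level by at most 2. Since $\sigma_e\le\kappa\lambda_e$,
$$\sum_z2^{i(z)}|D(z)|\le2\sum_e\sigma_e\le4\kappa B_c.\tag{6.1}$$

**Leaves.** Take the maximal cubes $R$ whose side $s$ is at most $\inf_Rh$. Maximality gives
$$s\le h(x)\le(2+2\sqrt d)s\qquad\text{for }x\in R.\tag{6.2}$$
A leg starting in $R$ has $h(x_j),h(x_{j+1})\ge s/2$. Therefore $u_j,u_{j+1}\ge\kappa^2s/4$ and $\kappa s/2\le\lambda\le s$, so the leg fits $R$.

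**Value.** For each waypoint $p$ with $v(p)>0$, fix a piece that earns $v(p)$, and let $y$ be the start of its leg. Call $p$ *lost* if $p$ and $y$ lie in different leaves. We have $|p-y|\le2\kappa h(y)$. By (6.2), the leaf of $y$ contains the cube of $y$ at a fixed level whose side is at least $h(y)/(2+2\sqrt d)$. So $p$ is lost with probability $O_d(\kappa)$.

In each leaf, the pieces give a strict local routing that earns at least $v(p)$ at every waypoint that is not lost. The solver obtains an $\alpha$ fraction of this, and a leaf of side at most $H$ obtains all of it. Every $p\notin U$ has $h(p)=H$ and so lies in such a leaf. The layout therefore has value at least
$$\alpha v(P)+(1-\alpha)v(P\setminus U)-v(\text{lost}).\tag{6.3}$$

### 6.2 Accuracy of the forecasts

The next lemma is the central estimate. Sums over owners are taken to be zero when there is no root.

**Lemma 6.2** *For each class and every $t\ge0$,*
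$$\mathbb E\sum_C\operatorname{dist}(M_C,V_C^t)\lesssim2^{-t}\sqrt L\,B_c.$$

*Proof* Write $B=B_c$. All function norms below refer to $\mu$.

*Step 1: flow per unit mass.* Let $\omega_{ep}$ be the fraction of piece $e$ poured into anchor $p$. For a last piece, put all the weight on $b_c$ instead. Then
$$\sum_p\omega_{ep}=1,\qquad\sum_e\omega_{ep}\lambda_e\lesssim\mu(p),\qquad\omega_{ep}>0\Rightarrow|p-y_e|\le2h_e.$$
On the support of $\mu$, define for $0\le l\le L$
$$g_l(p)=\frac1{\mu(p)}\sum_{e:\,2^{l-1}<h_e\le2^l}\omega_{ep}(y'_e-y_e).$$
These fields do not depend on the shift, and $\sum_l|g_l|\lesssim1$ pointwise.

Let $\Pi_l$ denote $\mu$-averaging over level-$l$ cubes. Put
$$G_l=\Pi_l(g_0+\dots+g_l),\qquad X_l=G_{l-1}-\Pi_lG_{l-1},\qquad Z_l=G_{l-1}-G_l.$$
We have $G_l=\Pi_lG_{l-1}+\Pi_lg_l$, and all these fields are $\lesssim1$. By orthogonality,
$$\|X_l\|_2^2=\|G_{l-1}\|_2^2-\|\Pi_lG_{l-1}\|_2^2\le\|G_{l-1}\|_2^2-\|G_l\|_2^2+O(\|g_l\|_1).$$
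Sum over $l$ and use $Z_l=X_l-\Pi_lg_l$ to get
$$\sum_{l=1}^L\big(\|X_l\|_2^2+\|Z_l\|_2^2\big)\lesssim B.\tag{6.4}$$

*Step 2: error at a cube's own level.* For each level-$i$ cube $Q$ of the infinite grid, let
$$Y_Q=2^i\sum_z\Big|M(Q,z)-\int_QG_i\cdot\nabla\varphi_z\,d\mu\Big|.$$
This is $\mathcal F_i$-measurable. We claim that the sum over all levels satisfies
$$\mathbb E\sum_QY_Q\lesssim\sqrt L\,B.\tag{6.5}$$

First put $g_0+\dots+g_i$ in place of $G_i$, and follow the share $\omega_{ep}$ of one leg. It appears in the moments when $2^i\ge\sigma_e$ and in the integrals when $2^i\ge h_e$. Each appearance contributes $O_d(\omega_{ep}\lambda_e)$ per level, and only $\lesssim1$ levels satisfy $\sigma_e\le2^i<h_e$.

When $2^i\ge h_e$, the points $y_e,y'_e,p$ share a cube except with probability $O_d(h_e/2^i)$. If they do, the bound on second derivatives shows that the two contributions cancel up to $O_d(\omega_{ep}\lambda_eh_e/2^i)$. Summing over levels, anchors and legs gives an expected total $\lesssim B$.

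It remains to account for the difference
$$g_0+\dots+g_i-G_i=\sum_{l=0}^i(g_l-\Pi_lg_l)+\sum_{l=1}^iX_l.$$
The terms with index $l$ have mean zero on every level-$l$ cube. On such a cube, $2^i\nabla\varphi_z$ oscillates by $O_d(2^{l-i})$. Their contribution over all $i\ge l$ is thus $\lesssim\|g_l\|_1+\|X_l\|_1$. By (6.4) and Cauchy–Schwarz, these bounds sum to $\lesssim\sqrt L\,B$. This proves (6.5).

*Step 3: few cubes are near an interface.* Let $C$ have level $k$ and put $j=k-t$. If $j<0$, the distance is zero. Otherwise, choose the element of $V_C^t$ that equals $M_C$ above level $j$ and uses $G=G_j$. Its error on the pairs of a cube $Q$ of level $i\le j$ is
$$\lesssim Y_Q+\sum_{l=i+1}^j\int_Q|Z_l|\,d\mu.\tag{6.6}$$

Let $\chi_{i,k}(x)=1$ if $k=i$ or if $x$ is within $4\Gamma2^i$ of a level-$(k-1)$ hyperplane, and let it be zero otherwise. By (4.1), the error (6.6) is incurred only if $\chi_{i,k}=1$ throughout $Q$. For $i\le l\le k$ and any $\mathcal F_l$-measurable point $x$,
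$$\mathbb E[\chi_{i,k}(x)\mid\mathcal F_l]\lesssim2^{l-k}\chi_{i,l}(x).\tag{6.7}$$
This is trivial for $k=l$. For $k>l$, we have $\chi_{i,k}\le\chi_{i,l}$. Moreover, only $\lesssim1$ level-$l$ hyperplanes are that close to $x$, and each has level $k-1$ with conditional probability $2^{l-k+1}$.

Apply (6.7) with $l=i$ at a corner of $Q$, and sum over $k\ge i+t$. By (6.5), the terms $Y_Q$ contribute $\lesssim2^{-t}\sqrt L\,B$ in expectation.

For the other terms, $Z_l$ is $\mathcal F_l$-measurable, and $\mathbb E\chi_{i,l}(p)\lesssim2^{i-l}$ at each anchor. Hence
$$\begin{aligned}\sum_l\sum_{i<l}\sum_{k\ge l+t}\mathbb E\int\chi_{i,k}|Z_l|\,d\mu&\lesssim2^{-t}\sum_l\sum_{i<l}\mathbb E\int\chi_{i,l}|Z_l|\,d\mu\\&\lesssim2^{-t}\sum_l\sum_{i<l}\big(2^{i-l}B\big)^{1/2}\big(\mathbb E\|Z_l\|_2^2\big)^{1/2}.\end{aligned}$$
By (6.4) and Cauchy–Schwarz, this is $\lesssim2^{-t}\sqrt L\,B$. □

There are at most $2\cdot2^{dL}$ cubes in the root. Lemmas 4.3 and 6.2 therefore give
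$$\mathbb E\sum_C\operatorname{dist}(M_C,\mathcal D_C)\le12+O\big(2^{-w}\sqrt L\,B_c\big)\le\frac{\kappa B_c}{10q},\tag{6.8}$$
provided $A$ is a large enough constant. The implied constant in the middle expression does not depend on $A$.

### 6.3 Connectivity

**Lemma 6.3** *The legs of each class can be connected by links of expected cost $O_d(\pi_0^{-1/d})B_c$, with at most $3^d\pi_0$ ports at every leaf and every ancestor of a leaf.*

*Proof* Locate each leg at its start. Link consecutive legs of each walk, and call these links *original*. Also link the first legs of all walks, which share a location. All these links cost zero.

Process the levels $i=0,\dots,L$ in order. Suppose that two level-$i$ cubes are joined by $k>\pi_0$ surviving original links. Delete all but one, and in each of the two cubes add a spanning tree on the legs concerned. This preserves connectivity. By Fact 2.2, it costs $O_d(2^i\pi_0^{-1/d})$ per deleted link.

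Consider the original link that follows leg $e$. Let $J_i$ be the number of level-$i$ hyperplanes separating its two locations. Then $2^iJ_i$ is an $\mathcal F_i$-martingale with initial value at most $\sqrt d\,\lambda_e$. The level at which the link is deleted is a stopping time, and $J_i\ge1$ at that level. By optional stopping, its expected charge is $O_d(\pi_0^{-1/d}\lambda_e)$.

Now let $Q$ be a leaf or an ancestor of a leaf, of level $i$. Links added up to stage $i$ do not leave $Q$. A link added later is incident only to legs of $Q$ that still had an original link leaving $Q$ after stage $i$. By (6.2), such an original link spans a distance less than $2^i$, so it leads to one of the $3^d-1$ adjacent cubes. Each of these receives at most $\pi_0$ of them. Counting the distinguished leg gives at most $3^d\pi_0$ ports. Identifying copies of the same leg cannot increase this number. □

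*Proof of Proposition 6.1* The running time and the length bound follow from Lemmas 5.1 and 5.2.

Choose $\pi_0$ so that the expected link cost is at most $\kappa B_c/(10q)$. By Markov's inequality, each of the following fails with probability at most $1/10$:

- a root exists;
- every class has forecast error at most $\kappa B_c$, by (6.8);
- every class has link cost at most $\kappa B_c$;
- $v(\text{lost})\le\delta v(P)$.

Some shift satisfies all four. By (4.2) and (6.1), its layout is admissible, and (6.3) gives the required value. □

### 6.4 Finding the reference measure

**Lemma 6.4** *Let $0<4\delta\le\theta\le1/2$, $0\le\alpha\le1$ and $\beta\le1$. An $(\alpha,\beta)$-solver yields an $(\alpha',\beta+\delta)$-solver with*
$$\alpha'=\min\{1-\theta,\ \alpha+\theta(1-\alpha)\}-4\delta.$$

> **Algorithm 2: Improve**
> 1. Put $J=\lceil q/\delta\rceil$. For each class, generate $Jm_c$ walks by Fact 2.1, each time counting only waypoints not yet visited by that class. Let $S_c$ be the set of waypoints visited.
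> 2. Split these walks into $J$ batches of $m_c$. Let $S_{c,j}$ be the set first visited by batch $j$.
> 3. Let $\rho(p)$ be proportional to $\sum_{c:\,p\in S_c}r_c(p)$.
> 4. For every set $\mathcal C$ of classes, route $\mathcal C$ by Assemble$(\rho,\delta/(qJ))$. Try every choice of one batch for each remaining class.
> 5. Return the best routing found.

*Proof* Every candidate is $(\beta+\delta)$-relaxed, and the time is $\mathcal T(N)$. If all $r_c(S_c)$ vanish, then $\mathrm{opt}=0$ and we return straight walks. If some $r_c(S_c)>J\,\mathrm{opt}$, then a single batch beats $\mathrm{opt}$. So assume that $0<\sum_cr_c(S_c)\le qJ\,\mathrm{opt}$.

In an optimal strict routing, credit each visited waypoint to one walk that pays most for it. Let $v_c$ be the credit of class $c$. Let $\mathcal C$ consist of the classes that earn at least $\theta v_c$ inside $S_c$.

Apply Proposition 6.1 to the walks of these classes. Its set $U$ satisfies $\sum_cr_c(S_c\cap U)\le\delta\,\mathrm{opt}$. The assembled routing therefore has value at least
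$$\big(\alpha+\theta(1-\alpha)\big)\sum_{c\in\mathcal C}v_c-2\delta\,\mathrm{opt}.$$

Now let $c\notin\mathcal C$. Some optimal walk of this class earns at least $(1-\theta)v_c/m_c$ outside $S_c$. That walk was available at every greedy step, so
$$r_c(S_{c,j})\ge(1-\delta)(1-\theta)v_c\qquad\text{for all }j.$$
The sets $S_{c,j}$ are disjoint. One of them carries at most a $1/J$ fraction of the value of the routing built so far. Adding that batch turns value $V$ into at least $(1-1/J)V+r_c(S_{c,j})$.

Doing this for every $c\notin\mathcal C$ costs an overall factor of at least $1-q/J\ge1-\delta$. Combining the two bounds gives $\alpha'\,\mathrm{opt}$. □

*Proof of Theorem 4.1* Straight walks give a $(0,0)$-solver. Put $\theta=\varepsilon/2$, $k=\lceil\theta^{-1}\ln\theta^{-1}\rceil$ and $\delta=\theta/(4k)$. Apply Lemma 6.4 $k$ times. By induction, after $j$ applications,
$$1-\alpha\le\max\{\theta,(1-\theta)^j\}+4j\delta,\qquad\beta=j\delta.$$
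At $j=k$, both quantities are at most $\varepsilon$. □

## 7 Necessity of the horizon restriction

*Proof of Theorem 3.3* We use units in which the discount is $2^{-t}$. Take a cubic graph with $n$ vertices and minimum vertex cover size $\mathrm{vc}\ge n/2$. Approximating $\mathrm{vc}$ within some constant factor is NP-hard (Alimonti and Kann 2000). Let $\eta>0$ be a small constant and $\Lambda$ a sufficiently large polynomial in $n$.

*Sites.* Place sites $u_v$, one per vertex, equally spaced on the horizontal circle of radius $\Lambda$ about the origin. Place sites $w_j$, one per vertex and one per edge, equally spaced on the vertical axis between heights $0$ and $\eta\Lambda$. Give them radii
$$R(u_v)=\Lambda/2,\qquad R(w_j)=|w_j-u_v|-\Lambda/2.$$
The second radius does not depend on $v$. The balls around $u_v$ and $w_j$ touch at a point $x_{vj}$ of the segment $u_vw_j$.

For $j'\ne j$ and $v'\ne v$, the point $x_{vj}$ is at distance $\Omega(\eta\Lambda/n)$ from the segments $u_vw_{j'}$ and $u_{v'}w_j$. The corresponding triangle inequalities thus have slack $\Omega(\eta^2\Lambda/n^2)$. So $x_{vj}$ lies at least that far outside the ball of every site other than $u_v$ and $w_j$.

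*Waypoints and agents.* At $u_v$, put three waypoints on a vertical line with unit spacing, each of reward $2^{R(u_v)}$. For each edge $e$, put a waypoint of reward $\frac12\,2^{R(w_e)}$ at $w_e$. For each vertex $v$, put one of reward $18\cdot2^{R(w_v)}$ at $w_v$.

Start a *light* agent at $x_{ve}$ for each edge $e$ incident to $v$. Start a *heavy* agent two units from $x_{vv}$ toward $u_v$. These names describe only the starting points, as all agents are of one kind.

*Values.* An agent earns a negligible amount at any site other than its own two. It also earns a negligible amount at the second of its own two sites if it visits both. Agents approach $u_v$ almost horizontally, so the following values hold up to factors $1\pm O(\eta)$.

- At $u_v$, zero, one, two or three light agents earn $0$, $7/4$, $5/2$ or $3$.
- If the heavy agent is at $u_v$, the site yields $4+2+1=7$, with or without light agents.
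- At $w_v$, the heavy agent earns $9/2$.
- A site $w_e$ yields $1/2$ if it is visited.

Let $C$ be the set of vertices whose heavy agent goes to $u_v$. Their light agents may as well go to the edge sites. For $v\notin C$, each light agent adds at least $1/2$ at $u_v$, so all three may as well go there. The total is then
$$\tfrac{33}4n-\tfrac12\big(|C|+\#\{\text{edges not covered by }C\}\big).$$
The minimum of the bracket is $\mathrm{vc}$. Hence $\mathrm{OPT}=\frac{33}4n-\frac12\mathrm{vc}\pm O(\eta n)$, and this persists when the data are rounded to polynomially many bits.

A $(1-\varepsilon_0)$-approximation would determine $\mathrm{vc}$ within $O(\eta+\varepsilon_0)n$. For small $\eta$ and $\varepsilon_0$, this implies P = NP. □

## 8 Conclusions

In two and three dimensions, regional summaries of logarithmic size suffice for near-optimal discounted planning with any number of agents. The result assumes deterministic, obstacle-free travel, instantaneous service, a fixed number of vehicle kinds, and a bounded normalized horizon. In three dimensions, the horizon restriction cannot be removed from the multiplicative guarantee unless P = NP.

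The exponent of our polynomial is very large, so the algorithm establishes tractability and is not meant for direct use. Planning is centralized, although executing the plan requires no communication. We leave open polynomial time for $d\ge4$, the unrestricted planar problem, and random task durations.
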